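# Uniqueness of the ℓ₁ Solution for Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that basis pursuit and the hard-margin $\ell_1$ support vector machine have a unique solution, with high probability, when the features are random signs. In regression the signal is arbitrary and need not be recovered. In pattern recognition the labels may be any noisy function of the features. The results hold for $n$ examples and $p\ge 2n$ features once $n\ge(\log p)^{A\log\log p}$, where $A$ is a constant. In this range they answer a question of Candès and Tao for the binary ensemble. Simple examples show that uniqueness cannot hold for all signals at once, and that it fails for the Fourier ensemble.

## 1 Introduction

Burges and Crisp [1] showed that a support vector machine (SVM) can have several solutions only when a signed sum of its error penalties vanishes. They concluded that non-uniqueness is exceptional, and proposed extending the analysis to generalized SVMs [2]. The best known of these replace $\|w\|^2$ by $\|w\|_1$. This removes the strict convexity on which the argument of [1] rests, so that even $w$ may be undetermined.

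Let $X$ be an $n\times p$ data matrix with rows $x_i$ and columns $X_j$. We study the pattern recognition problem

$$\min_{w,b}\|w\|_1\quad\text{subject to}\quad y_i(x_i\cdot w+b)\ge1,\quad i=1,\dots,n,\tag{1}$$

and the exact regression problem, or basis pursuit, for a signal $f\in\mathbb R^p$:

$$\min_w\|w\|_1\quad\text{subject to}\quad Xw=Xf.\tag{2}$$

For continuous data, general position settles the matter [3], [4], [5]:

**Theorem 1:** If the entries of $X$ have a joint density, then almost surely (2) has a unique solution for every $f$.

This says nothing about binary features, and we will see that its conclusion is false for every sign matrix with $p>n$. Candès and Tao [3, Section 3.3] asked whether uniqueness holds with high probability, for a fixed signal, in discrete ensembles such as the binary and Fourier ones. Conditions for checking a given instance are known [6]. For random signs, as far as we know, uniqueness has been proved only when $f$ is sparse enough to be recovered exactly [3], [7]. Theorems 3 and 4 below prove it for (1) with noisy labels, and for (2) with every signal.

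As in [1], a tie requires a signed sum to take an exact value. Here the sum is $\sum_i u_iX_{ij}$, and its coefficients are Lagrange multipliers which depend on the signs themselves. Singularity bounds for random matrices do not apply directly, because the machine chooses among too many submatrices. We show that every multiplier vector that can occur gives any exact value probability at most $e^{-cn}$, and that only $e^{o(n)}$ such vectors arise as one column varies.

The first step adapts the structure and net method of Rudelson and Vershynin [8] and Tikhomirov's idea of counting structured vectors by making them random [9]. Exponential tilting was used for random sign polytopes in [10].

**Notation.** We treat the two problems together. In (1) put $f=0$ and $\sigma_i=y_i(x_i\cdot w+b)-1$. In (2) put $b=0$ and $\sigma=0$. In both, $h=w-f$. The dual of (2) maximizes $u\cdot Xf$ subject to $\|X^Tu\|_\infty\le1$. The dual of (1) maximizes $y\cdot u=\|u\|_1$ subject also to $y_iu_i\ge0$ and $\sum_iu_i=0$. Every pair of primal and dual solutions satisfies

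$$X_j\cdot u=\operatorname{sign}w_j\ \text{ if }w_j\ne0,\qquad u_i\sigma_i=0.\tag{3}$$

Column $j$ is *tight* for $u$ if $|X_j\cdot u|=1$. Unmarked norms are Euclidean.

From now on $X$ has independent uniform $\pm1$ entries, $p\ge2n$, and $L=\log p$. A statement holds under $\log n\ge A(\log L)^2$ for some $A$ if it holds eventually along every sequence with $\log L=o(\sqrt{\log n})$. We therefore work along such a sequence, with $f$ and the label distribution allowed to vary.

Fix constants $0<\kappa\le1/4$ and $0<c_0\le1/2$, on which the positive constants $c,C$ may depend. "With high probability" means with probability at least $1-e^{-cn}$. Put

$$K=\lfloor n/L^2\rfloor,\quad \eta=L^{-5},\quad \varepsilon=e^{-\sqrt{\log n}},\quad \gamma=\frac{C_1\log L}{\log n},\quad \gamma'=\frac{C_1\log L}{\sqrt{\log n}},$$

where $C_1$ is a large constant. Then $\gamma,\gamma'\to0$, both $L$ and $1/\varepsilon$ are $n^{o(1)}$, and $L^C\varepsilon\to0$ for every $C$.

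## 2 Estimates for Binary Data

Let $\mathcal E_m$ be the set of vectors $\alpha f+z$ with $\alpha\in\mathbb R$ and $z$ an $m$-sparse vector. Let $\zeta$ be uniform on $\{\pm1\}^n$.

**Lemma 1:** With high probability the following hold.

(a) If $\|X^Tu\|_\infty\le1$, then $\|u\|\le C_0$ and $P_\zeta(\zeta\cdot u>1)\le L^2n/p$. Here $C_0$ is a constant.

(b) For all $m$ and $v\in\mathcal E_m$, $\|Xv\|\le C\sqrt{n+mL}\,\|v\|$. If $m\le2K$, then also $\|Xv\|\ge\frac12\sqrt n\,\|v\|$.

(c) Every submatrix $X_{I,S}$ has at least $\min(|I|,|S|)-26n/\log n$ singular values of size at least $n^{7/16}$.

**Proof:** With high probability $\|X^Tu\|\ge c\sqrt p\,\|u\|$ for all $u$ [11], which gives the first part of (a). For the second, the halfspace $\{\zeta\cdot u>1\}$ contains no column of $X$. By the epsilon-net theorem [12], the probability that some halfspace of measure above $L^2n/p$ contains no column is at most $2(2p+1)^{n+1}2^{-L^2n/2}$.

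On a fixed subspace of dimension at most $m+1$, the singular values of $X$ are within $C(\sqrt{m+1}+t)$ of $\sqrt n$, except with probability $2e^{-t^2}$ [13, Theorem 4.6.1]. Taking $t^2=2mL+cn$ and summing over supports gives (b).

For (c), let $d=\lceil n/\log n\rceil$, and fix rows $I$ and columns $B$ with $|B|\le|I|-d$. Call another column *close* if, on the rows $I$, its squared distance from the span of the columns $B$ is below $(|I|-|B|)/2$. Given the columns $B$, these events are independent, and each has probability at most $2e^{-cd}$ by the Hanson–Wright inequality [13]. Since $nL=o(d^2)$, with high probability no pair $(I,B)$ has $d$ close columns.

We can then pick $m=\min(|I|,|S|)-d$ columns of $S$ in turn, none close to its predecessors. (If $m\le0$ there is nothing to prove.) Their Gram determinant on $I$ is at least $m!/2^m\ge n^me^{-2n}$. Write their squared singular values as $nt_1,\dots,nt_m$. Then $\sum\log t_l\ge-2n$ and $\sum t_l\le n$, so at most $24n/\log n$ of the $t_l$ are below $n^{-1/8}$. Adding columns does not decrease singular values. □

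Below we always assume that these conclusions hold. Applying (b) to a set of offending columns shows that

$$\|v\|\le t/L\quad\Longrightarrow\quad\#\{j:|X_j\cdot v|>t\}\le Cn/L^2.\tag{4}$$

For a set $J$ of at least $n-n/L^2$ rows, let $\mathcal U_J$ be the deterministic set of vectors $u$ with

$$\|u\|\le C_0,\qquad\|u_J\|_\infty\le L^4/\sqrt n,\qquad\|u_J\|\ge L^{-4},\qquad P(\zeta\cdot u>1)\le L^2n/p.$$

Let $\mathcal U$ be the union of the $\mathcal U_J$. Then

$$\|X^Tu\|_\infty\le1\ \text{ and }\ \|u\|_1\ge\sqrt n/L^3\quad\Longrightarrow\quad u\in\mathcal U.\tag{5}$$

Indeed, at most $C_0^2n/L^8$ entries exceed $L^4/\sqrt n$ in size, and they contribute at most $C_0^2\sqrt n/L^4$ to $\|u\|_1$.

Call a law on sign vectors or sign matrices *$J$-admissible* if the entries are independent and each entry in a row of $J$ takes both signs with probability at least $\kappa$. If $\xi_i$ are independent signs, each taking both values with probability at least $\kappa$, the Berry–Esseen theorem gives

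$$\sup_aP\Big(\Big|\sum_i\xi_iv_i-a\Big|\le t\Big)\le C\,(t+\|v\|_\infty)/\|v\|.\tag{6}$$

The next lemma reduces the cost of choosing tight columns from about $(p/n)^n$ to $L^{O(n)}$.

**Lemma 2:** Fix $v\in\mathcal U_J$. For each set $S$ of at most $2n$ columns and each $s\in\{\pm1\}^S$, let $E(S,s)$ be an event of probability at most $q$ under every $J$-admissible law. Then

$$P\big(\exists S,s:\ E(S,s)\text{ occurs and }s_jX_j\cdot v\ge1-\eta\text{ for all }j\in S\big)\le L^{9n}q.$$

**Proof:** Fix the entries of $\zeta$ outside $J$. Put $R=\zeta_J\cdot v_J$, $\rho=\|v_J\|$ and $a=1-\zeta_{J^c}\cdot v_{J^c}$. Let $t$ be the point of $[0,L]$ nearest to $a/\rho$, and let $Q$ have density $e^{tR/\rho}/M$ relative to the uniform law $P$ of $\zeta_J$.

Since $|tv_i/\rho|\le L^9/\sqrt n$ on $J$, the law $Q$ is admissible and $M=e^{t^2/2-o(1)}$. Under $Q$, the variable $R/\rho$ has mean $t+o(1)$ and variance $1-o(1)$. Berry–Esseen gives $Q(t<R/\rho\le t+1/L)\ge c/L$, and hence $P(R>t\rho)\ge ce^{-t^2/2}/L$.

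If $t<L$ then $a\le t\rho$, and if $t=L$ then $e^{-t^2/2}\le1/p$. Also $ta/\rho\ge t^2$ and $t\eta/\rho\le1$. Thus on $\{R\ge a-\eta\}$,

$$dP/dQ\le Ce^{-t^2/2}\le CL\,\big(P(R>a)+1/p\big).$$

Now average over $\zeta_{J^c}$. The law of $\zeta$, restricted to $\{\zeta\cdot v\ge1-\eta\}$, is dominated by a positive combination of admissible laws, of total mass at most $CL(L^2n+1)/p\le L^4n/(2p)$.

Apply this to each $s_jX_j$ with $j\in S$. The required probability is at most $q\sum_{m\le2n}\binom pm(L^4n/p)^m\le qL^{8n}e^n$. □

The *pattern* of $u$ is the set of those equations $X_j\cdot u=1$, $X_j\cdot u=-1$ and $u_i=0$ which it satisfies. Its *near pattern* allows an error $\varepsilon$ in the column equations and $\varepsilon/\sqrt n$ in the others.

**Lemma 3:** With high probability, the near pattern of every $u\in\mathcal U$ has at most $(1+\gamma')n$ elements.

**Proof:** Fix $J$ and the set $Z=\{i:|u_i|\le\varepsilon/\sqrt n\}$, in at most $4^n$ ways. The set $\{u\in\mathcal U_J:\|u_Z\|\le\varepsilon\}$ contains an $(\varepsilon/L)$-net of size at most $(CL)^n\varepsilon^{-(n-|Z|)}$.

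If $u$ violates the claim, then by (4) a nearest net point $v$ has $m=\lceil n-|Z|+\gamma'n/2\rceil$ columns with $|s_jX_j\cdot v-1|\le2\varepsilon\le\eta$, for suitable signs. By (6), given columns do this with probability at most $(CL^4\varepsilon)^m$ under any admissible law. Lemma 2 bounds the total probability by $L^{O(n)}\varepsilon^{\gamma'n/2}=L^{O(n)-C_1n/2}$. The implied constant does not depend on $C_1$, which we choose large. □

Call $h$ *spread* if its distance from the set of $K$-sparse vectors is at least $\|h\|/L$.

**Lemma 4:** With high probability the following holds. Let $u\in\mathcal U$, let $w$ be supported on at most $n+1$ columns tight for $u$, and let $h=w-f$ be nonzero and spread. For any reals $a_+,a_-$ put

$$B=\{j:|w_j|\ge n^{-3/4}\|h\|\},\qquad I=\{i:\operatorname{dist}(x_i\cdot h,\{a_+,a_-\})\le n^{-1/4}\|h\|\}.$$

Then $|B|\ge|I|-\gamma n$.

**Proof:** Suppose not, and let $\bar h=h/\|h\|$. The vector $(w_B-f)/\|h\|$ is within $2n^{-1/4}$ of $\bar h$, and lies in the span of $f$ and the coordinates $B$. Fix an $n^{-1/4}$-net of the ball of radius 2 in this span, of size at most $(5n^{1/4})^{|B|+1}$.

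Some net point $z$ has $\|\bar h-z\|\le3n^{-1/4}$ and $\bar h-z\in\mathcal E_{n+1}$. By Lemma 1(b), all but $Cn/L^3$ rows have $|x_i\cdot(\bar h-z)|\le L^2n^{-1/4}$. Since $|x_i\cdot\bar h|\le C\sqrt{nL}$, we may assume $|a_\pm|\le n\|h\|$. Round $a_\pm/\|h\|$ to multiples $a'_\pm$ of $n^{-1/4}$. Then at least $|B|+\gamma n/2$ rows of $J$ satisfy

$$\operatorname{dist}(x_i\cdot z,\{a'_+,a'_-\})\le3L^2n^{-1/4},\tag{7}$$

where $u\in\mathcal U_J$. After its $K$ largest entries are deleted, $z$ has norm at least $1/(2L)$ and entries at most $2/\sqrt K$. For a fixed $z$ with this property, (6) shows that under an admissible law each row of $J$ satisfies (7) with probability at most $L^4n^{-1/4}$, independently.

Take an $(\eta/L)$-net inside $\mathcal U_J$, of size $L^{O(n)}$, and let $v$ be a net point nearest to $u$. By (4), $B=S\cup R$, where $|R|\le Cn/L^2$ and $|X_j\cdot v|\ge1-\eta$ on $S$.

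Let $E(S,s)$ be the event that some $R$, $z$ and $a'_\pm$ as above give the stated number of rows in (7). There are $e^{O(n)}$ choices of $R$, of $a'_\pm$ and of the rows. So under any admissible law this event has probability at most

$$\max_{m\le n}\ e^{O(n)}(5n^{1/4})^{m+1}(L^4n^{-1/4})^{m+\gamma n/2}\le L^{O(n)-C_1n/8}.$$

Apply Lemma 2, sum over $J$ and $v$, and take $C_1$ large. □

Next we show that vectors with arithmetic structure are very rare. The use of dissociated sets is standard in additive combinatorics [14].

**Lemma 5:** Fix $0<a\le1$. Let $c_0n/2\le m\le n$, let $g_1,\dots,g_m$ be independent standard normal variables, and put

$$Y=\int_{L^{-4}}^{e^{am/10}}\exp\Big(-a\sum_{i=1}^m\sin^2(\omega g_i)\Big)\,d\omega.$$

Then $P(Y\ge1/n)\le n^{-m/20}$.

**Proof:** Let $\psi(t)=1-\frac a4+\frac a4\cos2t$, so that $e^{-a\sin^2t}\le\psi(t)\le1$. With $q=\lfloor n^{1/4}\rfloor$ and each $\omega_l$ in the above range,

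$$EY^q\le\int\Psi(\omega)^m\,d\omega_1\cdots d\omega_q,\qquad\Psi(\omega)=E\prod_{l=1}^q\psi(\omega_lg_1).$$

Modulo $\pi$, the variable $\omega_lg_1$ has density at most $CL^4$. Since $\int_0^\pi\psi^q\le C/\sqrt q$, Hölder's inequality gives $\Psi\le CL^4/\sqrt q$.

Call $R\subseteq\{1,\dots,q\}$ *dissociated* if every nontrivial combination of the $\omega_l$, $l\in R$, with coefficients $0,\pm1$ has absolute value at least $q$. Keeping only the factors in such a set and expanding them in exponentials gives

$$\Psi\le(1-a/4)^{|R|}+e^{-2q^2}\le2e^{-a|R|/4}.$$

If $R$ is maximal, every other $\omega_l$ is within $q$ of one of $3^{|R|}$ combinations. The tuples for which a given $R$ is maximal therefore have volume at most $e^{am|R|/10}(2q3^q)^q$.

Use each of the two bounds on $\Psi$ to the power $m/2$. The factor $e^{-am|R|/8}$ absorbs $e^{am|R|/10}$, and summing over $R$ gives

$$EY^q\le e^{O(q^2)}(CL^4/\sqrt q)^{m/2}=n^{-m/16+o(m)}.$$

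Markov's inequality costs a further factor $n^q=n^{o(m)}$. □

**Lemma 6:** With high probability the following holds. Suppose that $u\in\mathcal U$ vanishes outside a set $I$ with $|I|\ge c_0n$, and has at least $|I|-1$ tight columns. Then

$$\sup_aP_\xi(\xi\cdot u=a)\le e^{-cn}\tag{8}$$

for every vector $\xi$ of independent signs, each taking both values with probability at least $\kappa$.

**Proof:** Fix $I$ and $J$. For $u\in\mathbb R^I$ put

$$D_u(\theta)=\sum_{i\in I\cap J}\sin^2(\theta u_i),\qquad T_0=\sqrt n/L^4,\qquad F_u(T)=\int_{T_0}^Te^{-\kappa D_u(\theta)}d\theta.$$

Under an admissible law, the characteristic function $\varphi$ of $\xi\cdot u$ satisfies $|\varphi|\le e^{-\kappa D_u}$. If $u\in\mathcal U_J$, then $D_u(\theta)\ge\theta^2L^{-8}/2$ for $0\le\theta\le T_0$. Esseen's inequality [14] gives, for $T\ge T_0$,

$$\sup_aP(|\xi\cdot u-a|\le1/T)\le\frac CT\int_0^T|\varphi|\le\frac{C(L^4+F_u(T))}T.\tag{9}$$

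Let $T_*=e^{\kappa c_0n/40}$. If $F_u(T_*)\le1$, then (8) follows. Otherwise, for one of the $O(n)$ values $T=2^lT_0\le T_*$, the vector $u$ belongs to

$$\mathcal S_T=\{u\in\mathcal U_J\cap\mathbb R^I:F_u(T)\le1<F_u(2T)\}.$$

We show that no member of $\mathcal S_T$ has $|I|-1$ tight columns.

If $u\in\mathcal S_T$, $\|u'-u\|\le1/T$ and $0\le\theta\le2T$, then $D_{u'}(\theta)\le2D_u(\theta)+8$. Hence $\int_{T_0}^{2T}e^{-\kappa D_{u'}/2}\ge1/e$. Apply Lemma 5 with $a=\kappa/2$, $m=|I\cap J|$ and $\omega=\theta/\sqrt n$. It shows that the $1/T$-neighborhood of $\mathcal S_T$ has measure at most $n^{-cn}$ under the centered Gaussian law on $\mathbb R^I$ with coordinate variance $1/n$.

Let $\delta=1/(L^9T)$. A ball of radius $\delta/2$ centered in $\mathcal S_T$ has measure at least $\delta^{|I|}e^{-Cn}$. So a maximal $\delta$-separated subset of $\mathcal S_T$ is a $\delta$-net of size at most $L^{O(n)}T^{|I|}n^{-cn}$.

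Suppose that $u\in\mathcal S_T$ has a set $S$ of $|I|-1$ tight columns, with signs $s$, and let $v$ be a nearest net point. Then $s_jX_j\cdot v\ge1-\sqrt n\,\delta\ge1-\eta$ on $S$. By Lemma 1(b),

$$\sum_{j\in S}T^2(s_jX_j\cdot v-1)^2\le n.\tag{10}$$

Under an admissible law, (9) gives $E\exp(-T^2(s_jX_j\cdot v-1)^2)\le CL^4/T$. Thus (10) has probability at most $e^n(CL^4/T)^{|I|-1}$. By Lemma 2, the total over the net is at most $TL^{O(n)}n^{-cn}$. The sum over $T$, $I$ and $J$ is below $e^{-n}$, because $T\le e^n$ and $L=n^{o(1)}$. □

Call $X$ *good* if the conclusions of Lemmas 1, 3, 4 and 6 hold.

## 3 Varying One Feature

**Lemma 7:** Let $X$ be good. Let $S$ be a set of at most $n+1$ columns and $Z$ a set of rows, with $|S|+|Z|\ge(1-2\gamma)n$. Let $u\in\mathcal U$ vanish on $Z$. Consider all $u'\in\mathcal U$ whose patterns have at least $n-1$ elements and which satisfy

$$\|X_S^T(u'-u)\|^2\le L^2n^{3/4},\qquad\|u'_Z\|_1\le L^2n^{1/4}.\tag{11}$$

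These vectors have at most $e^{o(n)}$ different patterns, uniformly in $X,S,Z,u$.

**Proof:** The set $Z'=\{i\in Z:|u'_i|>n^{-1/2}\}$ has at most $L^2n^{3/4}$ elements, so we may fix it at a cost of $e^{o(n)}$. Put $I=Z^c\cup Z'$ and $v=u'-u$. Then $\|v_{I^c}\|\le Ln^{-1/8}$. By (11) and Lemma 1(b), $\|X_{I,S}^Tv_I\|\le L^2n^{3/8}$.

By Lemma 1(c), $v$ is within $2L^2n^{-1/16}=o(\varepsilon/L)$ of a fixed subspace of dimension at most $3\gamma n$. Since $\|v\|\le2C_0$, the vectors $u'$ can be divided into at most

$$(CL/\varepsilon)^{3\gamma n}=e^{O(\gamma'n)}=e^{o(n)}$$

groups of diameter at most $\varepsilon/L$.

Choose one member of a group, and let $N$ be its near pattern. Any other member differs from it by more than $\varepsilon/\sqrt n$ in at most $n/L^2$ coordinates. Together with (4), this shows that the pattern of any member has at most $Cn/L^2$ elements outside $N$. These can be chosen in $(3p)^{Cn/L^2}=e^{o(n)}$ ways. By Lemma 3, the pattern omits only $o(n)$ elements of $N$, and these too can be chosen in $e^{o(n)}$ ways. □

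Call the training data *regular* if $X$ is good and:

- **(R1)** Every dual solution has $\|u\|_1\ge\sqrt n/L^3$. In problem (1), it also has at least $c_0n$ nonzero entries.
- **(R2)** For every solution with at most $n+1$ nonzero weights, $h$ is spread.
- **(R3)** Any two distinct solutions differ in more than $K$ weights.

**Theorem 2:** Consider problem (2), or problem (1) with independent examples $(x_i,y_i)$ satisfying $\kappa\le P(y_i=1\mid x_i)\le1-\kappa$. The probability that the data are regular and the solution is not unique is at most $e^{-cn}$.

**Proof:** *Step 1: locating a tie.* Suppose the data are regular and the solution is not unique. The solution set is a polytope, since $w$ is bounded and (R3) excludes a ray in the direction of $b$. Choose $(w,b)$ in the relative interior of an edge, with $h\ne0$. By (3), any vector of $\ker X$ supported on the support of $w$ gives a two-sided motion within the solution set. Hence $w$ has at most $n+1$ nonzero entries.

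Let $u$ be an optimal vertex of the dual polytope. By (R1) and (5), $u\in\mathcal U$. In problem (2) it has $n$ independent tight columns. In problem (1) it is determined by its pattern and the equation $\sum_iu_i=0$. So Lemma 6 applies, with $I$ the set of all rows or the support of $u$ respectively, and $u$ satisfies (8).

Let $(z,z_0)$ be the difference of two distinct solutions. By (R3), some $j$ has $z_j\ne0$ and

$$|h_j|\le\|h\|/\sqrt K.\tag{12}$$

By (3), $z$ is supported on tight columns, and $Xz+z_0\mathbf 1$ vanishes wherever $u_i\ne0$. The equation for column $j$ is therefore redundant. Thus *the equations of the pattern which do not involve column $j$ still determine $u$*, together with $\sum_iu_i=0$ in problem (1). In particular there are at least $n-1$ of them. We call such a triple $(w,b,u)$ a *tie at $j$*.

*Step 2: comparing ties.* Fix $j$, all the other columns, and the labels if there are any. Let $W$ be the set of values of $X_j$ for which the data are regular and have a tie at $j$. Choose one tie for each value in $W$. Let $(X,w,b,u)$ be a choice with the largest $\|h\|$, and let primes denote any other choice.

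Put $g=X^Tu$ and $g'=X'^Tu'$. By (3), the sum of nonnegative terms

$$\Delta=(\|w\|_1-g'\cdot w)+(\|w'\|_1-g\cdot w')+\sum_i|u'_i|\sigma_i+\sum_i|u_i|\sigma'_i$$

has its first two terms adding up to

$$(g-g')\cdot(h-h')=(u-u')\cdot(Xh-X'h')+u\cdot(X'-X)h'+u'\cdot(X-X')h.$$

In problem (2), the first term on the right is zero. In problem (1), it equals $\sum_i(|u_i|-|u'_i|)(\sigma_i-\sigma'_i)$, which by (3) cancels the last two terms of $\Delta$. The matrices differ only in column $j$, so (12) gives

$$\Delta\le2C_0\sqrt n\,(|h_j|+|h'_j|)\le CL\|h\|.\tag{13}$$

Put $S=\{l\ne j:|w_l|\ge n^{-3/4}\|h\|\}$ and $Z=\{i:\sigma_i>n^{-1/4}\|h\|\}$. Then $u_Z=0$. By (R2) we may apply Lemma 4, with $a_\pm=\pm1-b$ in problem (1) and $a_\pm=0$ in problem (2). It gives $|S|+|Z|\ge(1-\gamma)n-1$.

Since $\|w\|_1-g'\cdot w=\sum_l|w_l|\,|g_l-g'_l|$, the bound (13) implies

$$\sum_{l\in S}|g_l-g'_l|\le CLn^{3/4},\qquad\|u'_Z\|_1\le CLn^{1/4}.$$

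The columns $S$ are common to $X$ and $X'$, and $|g_l-g'_l|\le2$. Hence (11) holds.

*Step 3: counting.* Apply Lemma 7 to the matrix $X$. By Step 1, the pattern of each $u'$ with respect to $X$ has at least $n-1$ elements and determines $u'$. So the chosen vectors $u'$ take only $e^{o(n)}$ values. This list depends only on the quantities we have fixed, and each of its members satisfies (8).

Conditionally on those quantities, the entries of $X_j$ are independent, and by Bayes' rule each takes both signs with probability at least $\kappa$. If $X_j\in W$, then $X_j\cdot u'=\pm1$ for some $u'$ on the list. This has conditional probability at most $2e^{o(n)-cn}$. Summing over the $p=e^{o(n)}$ columns completes the proof. □

## 4 The Case of Pattern Recognition

**Theorem 3:** For every $0<\kappa\le1/4$ there are $A,c>0$ with the following property. Let $p\ge2n$ and $\log n\ge A(\log\log p)^2$. Draw $n$ independent examples, with $x$ uniform on $\{\pm1\}^p$ and $P(y=1\mid x)$ an arbitrary function taking values in $[\kappa,1-\kappa]$. Then (1) has a unique solution $(w,b)$ with probability at least $1-e^{-cn}$.

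**Proof:** We show that the data are regular with high probability. A good $X$ has rank $n$, so (1) is feasible and has a solution with at most $n$ nonzero weights.

For fixed $(z,z_0)$, the Paley–Zygmund inequality gives $P(|x\cdot z+z_0|\ge\frac12\|(z,z_0)\|)\ge3/16$. So the event

$$y(x\cdot z+z_0)\le-\tfrac12\|(z,z_0)\|\tag{14}$$

has probability at least $3\kappa/16$. For $K$-sparse $z$, these events have at most $p^K(2n+1)^{K+2}=e^{o(n)}$ traces on any $2n$ examples. By the Vapnik–Chervonenkis inequality [15], with high probability each contains at least $\kappa n/8$ training examples. Assume this from now on.

Take a solution with at most $n+1$ nonzero weights, and write $w=w^{\rm top}+w^{\rm rest}$, where $w^{\rm top}$ holds the $K$ largest entries. By (14) for $(w^{\rm top},b)$, at least $\kappa n/8$ rows have $y_ix_i\cdot w^{\rm rest}\ge1+\frac12\|w^{\rm top}\|$. Lemma 1(b) then gives $\|w^{\rm rest}\|\ge(1+\|w\|)/L$. This proves (R2). It also proves the first part of (R1), since

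$$\|u\|_1=\|w\|_1\ge\sqrt K\,\|w^{\rm rest}\|\ge\sqrt n/L^3.$$

Next fix a good $X$ and a set $I$ of rows. We claim that, over the labels,

$$P\big(\text{some dual solution is supported in }I\text{ and has }\|u\|_1\ge\sqrt n/L^3\big)\le e^{o(n)}(1-\kappa)^{n-|I|}.\tag{15}$$

On this event the problem with only the examples $I$ has the same value as (1), and every solution of (1) solves it. Condition on $y_I$ and fix a dual solution of the smaller problem, with support $I'$ and tight columns $T$. If the event is possible, this vector lies in $\mathcal U$ by (5). Lemma 3 then gives $|T|\le|I'|+o(n)$.

All solutions of the smaller problem have weights supported in $T$ and satisfy $x_i\cdot w+b=y_i$ on $I'$. By Lemma 1(c), these conditions define an affine space of dimension $o(n)$. Its points produce only $e^{o(n)}$ labelings of the remaining examples, and the true labels must be among them. This proves (15).

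Choose $c_0$ so small that at most $e^{\kappa n/4}$ sets have $|I|\le c_0n$. Summing (15) over them proves the rest of (R1).

Finally, suppose that two solutions have a nonzero difference $(z,z_0)$ with $z$ being $K$-sparse. By (3), every dual solution is supported in $I=\{i:x_i\cdot z+z_0=0\}$. By (14), $|I|\le(1-\kappa/8)n$. Given $X$, such a set is determined by the support of $z$ and at most $K+1$ spanning rows, so there are $e^{o(n)}$ possibilities. Summing (15) over them proves (R3). Theorem 2 now applies. □

The theorem also holds with $b$ fixed at zero: omit $z_0$ and the equation $\sum_iu_i=0$ throughout. That problem defines the maximum $\ell_1$-margin classifier studied in boosting.

## 5 The Case of Regression Estimation

**Theorem 4:** There is an absolute constant $A$ with the following property. Let $p\ge2n$ and $\log n\ge A(\log\log p)^2$. For every $f\in\mathbb R^p$, problem (2) has a unique solution with probability at least $1-\exp(-n/\log^5p)$.

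**Proof:** Take $\kappa=c_0=1/4$ and let $X$ be good. Lemma 1(b) excludes nonzero $K$-sparse vectors from $\ker X$, which gives (R3). If $w$ has at most $n+1$ nonzero entries, split $h$ into its $K$ largest entries and the rest. Since $Xh=0$,

$$\tfrac12\sqrt n\,\|h^{\rm top}\|\le\|Xh^{\rm top}\|=\|Xh^{\rm rest}\|\le C\sqrt{nL}\,\|h^{\rm rest}\|.$$

This gives (R2).

For (R1) we use a block argument familiar from stable recovery (compare [16]). Let $k=\lfloor n/L^3\rfloor$ and let $\tau$ be the $k$th largest of the $|f_j|$. Write $f=f^{\rm hi}+f^{\rm lo}$, where $f^{\rm lo}$ is $f$ clipped to $[-\tau,\tau]$. Then $f^{\rm hi}$ is $k$-sparse and $\|f^{\rm lo}\|\ge\sqrt k\,\tau$.

Suppose first that a solution $w$ satisfies

$$\|w\|_1\le\|f^{\rm hi}\|_1+\sqrt k\,\|f^{\rm lo}\|.\tag{16}$$

Put $d=w-f^{\rm hi}=h+f^{\rm lo}$. The triangle inequality on the support of $f^{\rm hi}$ gives

$$\|d\|_1\le2\sqrt k\,\|d\|+\sqrt k\,\|f^{\rm lo}\|\le\sqrt k\,(2\|h\|+3\|f^{\rm lo}\|).$$

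Split $d$ into blocks $d^0,d^1,\dots$ of $K$ entries in decreasing order of size, so that $\sum_{l\ge1}\|d^l\|\le\|d\|_1/\sqrt K$. We have $d^0-f^{\rm lo}\in\mathcal E_{2K}$ and $X(d^0-f^{\rm lo})=-\sum_{l\ge1}Xd^l$. By Lemma 1(b), $\|h\|\le C\|d\|_1/\sqrt K$. Since $k/K\to0$, it follows that $\|h\|\le\frac12\|f^{\rm lo}\|$.

If $\tau=0$, every solution satisfies (16), so $w=f$ is the only one. Assume then that $\tau>0$. Under (16),

$$\|w\|_1\ge\frac{w\cdot f^{\rm lo}}\tau=\|f^{\rm hi}\|_1+\frac{\|f^{\rm lo}\|^2+h\cdot f^{\rm lo}}\tau\ge\|f^{\rm hi}\|_1+\tfrac12\sqrt k\,\|f^{\rm lo}\|.$$

The same final bound clearly holds when (16) fails. Every dual solution has $\|w\|_1=u\cdot Xf\le\|f^{\rm hi}\|_1+u\cdot Xf^{\rm lo}$. Therefore $u\cdot r\ge\frac12\sqrt k$, where $r=Xf^{\rm lo}/\|f^{\rm lo}\|$.

The $r_i$ are independent and $Ee^{r_i^2/4}\le\sqrt2$, so

$$E\exp\big((|r_i|-L)_+^2/4\big)\le1+\sqrt2\,e^{-L^2/4}\le1+1/n.$$

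Thus $\sum_i(|r_i|-L)_+^2\le n/L^4$, except with probability at most $e^{1-n/(4L^4)}$. In that case

$$\tfrac12\sqrt k\le u\cdot r\le L\|u\|_1+C_0\sqrt n/L^2,$$

which gives (R1). Theorem 2 completes the proof. □

Three simple examples mark the limits of this result.

First, the signal must be fixed in advance. Take any sign matrix with $p>n$, and any $f$ with $f_jX_{1j}>0$ for all $j$. The first coordinate vector is then a dual solution, and $f+tz$ is optimal for every $z\in\ker X$ and all small $t$. So every binary matrix has an open set of bad signals.

Second, $n$ must grow with $p$. If $2^n=o(p)$, the first column is repeated with probability tending to one, and the signal $(1,0,\dots,0)$ has several solutions.

Third, the corresponding statement for the Fourier ensemble is false, as the familiar Dirac comb shows. Let $p\ge6n$ be a power of two, and observe each Fourier coefficient on $\mathbb Z_p$ independently with probability $n/p$. Let $f$ be the indicator of a subgroup $G$ of order $m\in[3n,6n)$.

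With probability at least $1-e^{-1/6}$, some observed character equals 1 on $G$. Every feasible $w$ then has $\|w\|_1\ge m$, so $f$ is optimal. With probability tending to one, fewer than $m/2$ coefficients are observed, and some real $z\ne0$ supported on $G$ has all of them zero. When both events occur, $\sum_jz_j=0$, so $f+tz$ is also optimal for small $t$. Non-uniqueness thus has probability above $0.15$ for large $n$.

## 6 Discussion

For random binary features, the conclusion of [1] that ties are exceptional survives the loss of both strict convexity and general position. With overwhelming probability, every exact solver returns the same weights and selects the same features, whether or not the signal is recovered.

The range of $n$ is not known to be sharp. The condition $\log n\ge A(\log\log p)^2$ comes from the covering step in Lemma 7, and we have not settled sample sizes between order $\log p$ and $(\log p)^{A\log\log p}$. Nor have we treated $n<p<2n$, noiseless labels, or soft margins. With a soft margin, the multipliers at bound are all equal when the penalties are, so the arithmetic estimate of Lemma 6 would have to come from the remaining support vectors.

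## References

[1] C. J. C. Burges and D. J. Crisp. Uniqueness of the SVM solution. In *Advances in Neural Information Processing Systems 12*, pages 223–229, 2000.

[2] O. L. Mangasarian. Generalized support vector machines. In *Advances in Large Margin Classifiers*. MIT Press, 2000.

[3] E. J. Candès and T. Tao. Near-optimal signal recovery from random projections: universal encoding strategies? *IEEE Transactions on Information Theory*, 52:5406–5425, 2006. Section numbering as in arXiv:math/0410542.

[4] R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

[5] U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *Journal of Machine Learning Research*, 23, 2022.

[6] H. Zhang, W. Yin and L. Cheng. Necessary and sufficient conditions of solution uniqueness in $\ell_1$ minimization. arXiv:1209.0652, 2012.

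[7] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Information and Inference*, 7:337–446, 2018.

[8] M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218:600–633, 2008.

[9] K. Tikhomirov. Singularity of random Bernoulli matrices. *Annals of Mathematics*, 191:593–634, 2020.

[10] M. E. Dyer, Z. Füredi and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms*, 3:91–106, 1992.

[11] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62:1707–1739, 2009.

[12] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

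[14] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[15] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[16] R. DeVore, G. Petrova and P. Wojtaszczyk. Instance-optimality in probability with an $\ell_1$-minimization decoder. *Applied and Computational Harmonic Analysis*, 27:275–288, 2009.
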